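# CLASSES OF POLYTOPES WITH AN INTERSECTION THEOREM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We attach a signed graph to every box-integer polyhedron, in particular to the convex hull of any set system. We prove the intersection theorem, including dual integrality, for two such polyhedra whose graphs form no negative alternating cycle. We then determine all pairs of classes of integral polytopes with integral intersections, a class being closed under renaming coordinates, integral translation and adding a free 0–1 coordinate. Unless one class consists of boxes, both consist of generalized polymatroids or both of polytopes given by difference constraints. For any two classes that are also closed under direct products, neither consisting of boxes, either all intersections are half-integral or exponentially large denominators occur.

## 1. INTRODUCTION

A polyhedron in $\mathbf R^S$, where $S$ is finite, is *integral* if each of its nonempty faces contains an integer point. Intersection easily destroys this property: the two diagonals of the unit square meet in $(\frac12,\frac12)$. Edmonds [5] showed that it survives when both polyhedra are polymatroids. Frank [7] admitted lower as well as upper bounds on sums of coordinates and obtained the *generalized polymatroids*, or *g-polymatroids*. For these he proved the

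**Intersection Theorem** ([7]). *The union of the defining systems of two g-polymatroids is totally dual integral. In particular, their intersection is integral.*

How far can such a theorem be extended? Frank, Király, Pap and Pritchard gave a partial answer.

**Theorem** ([8]). *A polyhedron whose intersection with every integral g-polymatroid is integral is itself an integral g-polymatroid.*

Thus nothing can be added to the g-polymatroids. This leaves room for theories that omit some g-polymatroids, and such theories exist. Polyhedra given by integral bounds on coordinates and their differences have integral intersections. They and the g-polymatroids underlie the $\mathrm L^\natural$- and $\mathrm M^\natural$-convexity of Murota [14]. In a fixed dimension, Danilov and Koshevoy [4] obtain further classes from arbitrary unimodular systems.

Our aim is to find all intersection theorems that, like those of Edmonds and Frank, do not depend on the names of the elements and permit a free element to be added. There are four main results.

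- Theorem 1 is an intersection theorem for arbitrary box-integer polyhedra under a sign condition. The g-polymatroids satisfy the condition because all their signs are negative, and difference constraints because all their signs are positive.
- Theorem 2 is a converse for polytopes that may be used in several copies. It assumes no symmetry.
- Theorem 3 is the classification for bounded polyhedra. Among classes closed under renaming, integral translation and adding a free 0–1 coordinate, there are just three maximal pairs with integral intersections, up to order. Corollaries treat set systems and the discrete sandwich theorem.
- Theorem 4 concerns such classes when they are also closed under direct products and neither consists of boxes. The largest denominator is then 1, or 2, or at least exponential in the dimension. So there is no intersection theorem of this kind whose best constant is 3 or 4.

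Some of the ideas have precedents. The condition of Theorem 1 is a polyhedral counterpart of Commoner's cycle condition for total unimodularity [3]. Signs of pairs of elements were used by Gale and Politof [10] to describe substitutes and complements in network flows. The copying argument in Theorem 4 is in the spirit of Feder's work on constraints with bounded fan-out [6]. The two half-integral cases of Theorem 4 are standard, and the point is that there are no others. For discrete convexity over the corresponding root systems, see [13].

## 2. PRELIMINARIES

All polyhedra are rational, and the empty set counts as integral. A *polytope* is a nonempty bounded polyhedron. The unit vectors are denoted by $\chi_i$. For a vertex $v$ of a polytope $P$, let $K_v$ be the cone generated by the edge directions leaving $v$. Then $P=\bigcap_v(v+K_v)$. A system $Ax\le b$ is *totally dual integral* (TDI) if the dual of $\max\{cx: Ax\le b\}$ has an integral optimal solution whenever $c$ is integral and the maximum is finite.

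A *box* is a set $\{x: f\le x\le g\}$ with finite integral $f\le g$. It is a *cell* if $g-f\le 1$. A polyhedron is *box-integer* if its intersection with every cell is integral. Each of its points is then a convex combination of its integer points in the smallest cell containing that point. Hence the polyhedron and its intersections with boxes are integral. Every 0–1 polytope is box-integer. The property is preserved by direct products, integral translations and fixing a coordinate at an integer.

A *g-polymatroid* is a polyhedron $\{x: p(X)\le x(X)\le b(X)\text{ for }X\subseteq S\}$, where $x(X)=\sum_{i\in X}x(i)$. Here $b$ and $-p$ are submodular with values in $\mathbf Z\cup\{+\infty\}$, vanish on the empty set, and satisfy $b(X)-p(Y)\ge b(X-Y)-p(Y-X)$. This system is TDI, and a nonempty intersection of a g-polymatroid with a box is a g-polymatroid [7]. We also use the following result of Tomizawa.

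**Theorem** (see [8], [9]). *An integral polytope is a g-polymatroid if and only if each of its edges is parallel to a vector $\chi_i$ or $\chi_i-\chi_j$.*

A *difference polytope* is one defined by inequalities $\pm x(i)\le k$ and $x(i)-x(j)\le k$ with integers $k$. It is box-integer by total unimodularity. If inequalities $\pm(x(i)+x(j))\le k$ are allowed too, the polytope is *octagonal*. A polytope is *bisubmodular* if each edge is parallel to a vector $\chi_i$ or $\chi_i\pm\chi_j$. (These are the polytopes of bisubmodular functions [1], but only the edge condition will be used.)

## 3. THE SIGNED INTERSECTION THEOREM

**Definition.** Let $P\subseteq\mathbf R^S$ be box-integer. A *step* of $P$ is a vector $v-u$, where $uv$ is an edge of $P\cap T$ for some cell $T$. Its entries are $0,\pm1$. The signed graph $G(P)$ has node set $S$. For each step $d$ and any two distinct elements $i,j$ of its support, $G(P)$ has an edge $ij$ of sign $d(i)d(j)$. Two nodes may be joined by edges of both signs.

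A closed walk is *alternating* for $P$ and $Q$ if it has even length and takes its edges alternately from $G(P)$ and $G(Q)$. It is an *alternating cycle* if its nodes are distinct; length two is allowed. Its sign is the product of the signs of its edges.

**Remark.** Every edge of a box-integer polytope is parallel to a step, since a piece of it is an edge of the intersection with some cell.

We shall impose the equations that define an intersection one at a time.

**Proposition 1.** *Let $R$ be box-integer, and let $a\ne b$ be elements not joined by a negative edge of $G(R)$. Put $z(x)=x(a)-x(b)$ and $R'=\{x\in R: z(x)=k\}$, where $k$ is an integer.*

(a) *$R'$ is box-integer.*

(b) *Every step of $R'$ is either a step of $R$ or the sum of two steps of $R$ with disjoint supports, one containing $a$ and the other $b$.*

(c) *If $c$ is integral and $\max\{cx:x\in R'\}$ is finite, then it equals $\max\{cx-\lambda(z(x)-k):x\in R\}$ for some integer $\lambda$.*

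**Proof.** Let $T$ be a cell, $K=R\cap T$ and $H=\{x:z(x)=k\}$. The function $z$ is integral on the vertices of $K$, and by hypothesis it changes by at most 1 along an edge. So $H$ crosses no edge of $K$ at an interior point. Every vertex of $K\cap H$ is therefore a vertex of $K$, which proves (a).

Let $uv$ be an edge of $K\cap H$ but not of $K$. The smallest face $F$ of $K$ containing it is a polygon, and $F\cap H=uv$ is a diagonal of $F$. Some projection onto two coordinates is injective on $F$ and maps its vertices to corners of a unit square. Hence $F$ is a parallelogram with vertices $u$, $u+d$, $u+d'$ and $v=u+d+d'$, where $d,d'$ are steps. All four vertices lie in $T$, so $d$ and $d'$ have disjoint supports. As $z(d)=-z(d')\ne0$, each support contains one of $a,b$. This proves (b).

For (c), let $\varphi(t)=\max\{cx:x\in R,\ z(x)=t\}$. This function is finite, concave and piecewise linear on the interval $z(R)$. Each breakpoint, and each finite end of the interval, is the value of $z$ on a face of $R$, and is therefore an integer. By (a), $\varphi$ is integral at the integers of its domain. Thus all its slopes are integers, and some integer $\lambda$ satisfies $\varphi(t)\le\varphi(k)+\lambda(t-k)$ throughout the domain. ∎

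**Theorem 1.** *Let $P,Q\subseteq\mathbf R^S$ be box-integer polyhedra with no negative alternating cycle. Then $P\cap Q$ is box-integer. Every integral $c$ with a finite maximum over $P\cap Q$ splits into integral vectors $c_1+c_2$ such that*
$$\max_{P\cap Q}cx=\max_Pc_1x+\max_Qc_2x.$$
*Consequently, the union of a TDI system for $P$ and a TDI system for $Q$ is TDI.*

**Proof.** Let $S=\{1,\dots,n\}$. Write $R_0=P\times Q$, with coordinates $a_1,\dots,a_n$ for $P$ and $b_1,\dots,b_n$ for $Q$. The steps of $R_0$ are those of $P$ and those of $Q$. Put
$$R_j=\{x\in R_0: x(a_i)=x(b_i)\text{ for }i\le j\},$$
so that $R_n$ is a copy of $P\cap Q$. We prove the following statement by induction on $j$.

(∗) *$R_j$ is box-integer. Each of its steps is a sum of steps of $R_0$ with disjoint supports. These summands form a connected graph, two being adjacent if, for some $i\le j$, one support contains $a_i$ and the other $b_i$.*

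This is clear for $j=0$. Assume it for $j-1$, and suppose that a step $e$ of $R_{j-1}$ has $e(a_j)e(b_j)=-1$. Take a simple path $d_1,\dots,d_m$ of summands of $e$, from the one containing $a_j$ to the one containing $b_j$. Its members belong alternately to $P$ and $Q$, so $m$ is even.

Let $i_h<j$ be an index making $d_h$ and $d_{h+1}$ adjacent, and put $i_0=i_m=j$. Since the supports are disjoint, $i_0,\dots,i_{m-1}$ are distinct. The step $d_h$ gives an edge $i_{h-1}i_h$, and these edges form an alternating cycle of sign
$$e(a_j)e(b_j)\prod_{h=1}^{m-1}e(a_{i_h})e(b_{i_h}).$$
This is $-1$, because $e(a_i)=e(b_i)$ for $i<j$. We have a contradiction. Hence Proposition 1 applies to $R_{j-1}$ and the pair $a_j,b_j$, and its parts (a) and (b) give (∗).

Now apply Proposition 1(c) for $j=n,n-1,\dots,1$, starting with the objective $(c,0)$. We obtain an integral vector $\lambda$ such that the maximum of $(c-\lambda,\lambda)$ over $P\times Q$ equals the maximum of $c$ over $P\cap Q$. Take $c_1=c-\lambda$ and $c_2=\lambda$. Integral optimal dual solutions for $c_1$ and $c_2$ together form one for $c$. ∎

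The graph of a g-polymatroid, bounded or not, has only negative edges, by Tomizawa's theorem applied in each cell. Alternating cycles have even length, so Frank's theorem follows from the properties of a single g-polymatroid. The graph of a box has no edges. In that case the splitting of $c$ is an instance of the duality theorem of Murota and Tamura [15].

**Remark.** Theorem 1 also applies to polytopes unrelated to submodularity. Two stable sets of a graph are adjacent on its stable set polytope exactly when their symmetric difference induces a connected subgraph [2]. So every edge $ij$ of the signed graph has sign $(-1)^\ell$, where $\ell$ is the length of some induced $i$–$j$ path.

Let two graphs share the node set $K$. Suppose that the induced paths of the two graphs joining distinct nodes of $K$ are all odd, or are all even. Then their stable set polytopes together define the stable set polytope of their union. When $K$ is a clique in both, this is a theorem of Chvátal [2].

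## 4. THE CLASSIFICATION

We first identify the polytopes whose signs are all equal. An *A-section* of a polytope is its intersection with some hyperplanes $x(i)=k$ and $x(i)-x(j)=k$, where the $k$ are integers. In a *B-section*, hyperplanes $x(i)+x(j)=k$ are allowed too.

**Proposition 2.** *Let $P$ be an integral polytope.*

(a) *If $P$ is not a difference polytope, some A-section has an edge parallel to no 0–1 vector.*

(b) *If $P$ is not octagonal, some B-section has an edge that starts at a vertex of $P$ and is parallel to no $\{0,\pm1\}$-vector.*

**Proof.** Consider the arrangement of the permitted hyperplanes with $k=0$. Its closed chambers are simplicial cones. Its rays are generated by the nonzero 0–1 vectors and their negatives in case (a), and by the nonzero $\{0,\pm1\}$-vectors in case (b).

Suppose the asserted edge does not exist. Let $v$ be a vertex of $P$ and $C$ a chamber. Each extreme ray of $K_v\cap C$ is the direction of an edge at $v$ of the section $P\cap(v+L)$, where $L$ is the linear hull of the smallest face of $C$ containing the ray. It is therefore a ray of the arrangement. Since $C$ is simplicial, $K_v\cap C$ is a face of $C$.

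It follows that every face of $K_v$ is a union of faces of chambers. Its linear hull is then an intersection of hyperplanes of the arrangement. Applying this to $K_v$ and to its facets, we see that $K_v$ is defined by half-spaces bounded by such hyperplanes. Now $P=\bigcap_v(v+K_v)$ contradicts the hypothesis. ∎

**Proposition 3.** *An integral polytope $P$ is*

(a) *a g-polymatroid if and only if it is box-integer and $G(P)$ has no positive edge;*

(b) *a difference polytope if and only if it is box-integer and $G(P)$ has no negative edge;*

(c) *a box if and only if it is box-integer and $G(P)$ has no edge.*

**Proof.** The absence of positive edges means that each step has at most one entry $1$ and at most one entry $-1$. So (a) follows from the facts in Section 2. For (c), note that if all edges of a polytope are parallel to axes, then each $K_v$ is defined by bounds on coordinates.

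Let $P$ be a difference polytope, $T$ a cell and $uv$ an edge of $P\cap T$. The componentwise minimum and maximum of $u,v$ lie in $P\cap T$ and have sum $u+v$. So they lie on the edge and are its ends. Hence $u$ and $v$ are comparable, and $G(P)$ has no negative edge.

Conversely, let $P$ be box-integer with no negative edge. By Proposition 1, both properties pass to the intersection with a hyperplane $x(a)-x(b)=k$. Indeed, two steps $d,d'$ as in Proposition 1(b) satisfy $d(a)=d'(b)\neq0$, so all nonzero entries of $d+d'$ agree. Fixing a coordinate also preserves both properties. Thus every edge of every A-section is parallel to a 0–1 vector, and Proposition 2(a) applies. ∎

**Definition.** A *network* consists of finitely many polytopes on disjoint ground sets, called *blocks* and marked left or right, together with some equations. An equation is either $x(s)=k$ or a *link* $x(s)-x(s')=k$, with $s$ in a left block and $s'$ in a right block. The $k$ are integers, and no coordinate occurs in two equations. A *solution* is a point of the product of the blocks that satisfies the equations. The vertices of the network are those of its solution set.

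**Proposition 4.** (a) *If a polytope $P$ is not box-integer, some network with the single block $P$ has a fractional vertex.*

(b) *Let $P_1,\dots,P_{2m}$ be box-integer polytopes, marked left and right alternately. Let $i_hj_h$ be an edge of sign $\varepsilon_h$ in $G(P_h)$, and suppose $\prod_h\varepsilon_h=-1$. Then some network with these blocks, whose links join $j_h$ to $i_{h+1}$ cyclically, has a fractional vertex.*

**Proof.** For (a), take a fractional vertex of the intersection of $P$ with a cell and fix its integral coordinates.

For (b), let $d_h$ be a step giving the edge $i_hj_h$, and let $w_h$ be the midpoint of the corresponding edge of $P_h\cap T_h$. Fix the integral coordinates of $w=(w_1,\dots,w_{2m})$. All the others are congruent to $\frac12$ modulo 1, so the constants of the links can be chosen to make $w$ a solution.

Suppose $w\pm\delta$ are solutions for a small $\delta$. Their $h$-th components lie in $P_h\cap T_h$, so $\delta_h$ is a multiple of $d_h$. The links give $\delta_{h+1}(i_{h+1})=\varepsilon_h\delta_h(i_h)$. Going once around, we find $\delta=0$. Thus $w$ is a vertex. ∎

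The condition of Theorem 1 is not necessary for one particular intersection to be integral, as the case $P=Q$ shows. Its version for closed walks becomes necessary once copies are allowed. For polytopes $P,Q\subseteq\mathbf R^S$, a *$(P,Q)$-network* has copies of $P$ as left blocks and copies of $Q$ as right blocks, and each link joins two copies of the same element of $S$.

**Theorem 2.** *Let $P,Q\subseteq\mathbf R^S$ be polytopes.*

(a) *All $(P,Q)$-networks have only integral vertices if and only if $P$ and $Q$ are box-integer and have no negative alternating closed walk.*

(b) *All $(P,P)$-networks have only integral vertices if and only if, after the signs of some coordinates are reversed, $P$ is the direct product of a g-polymatroid and a difference polytope. Either factor may be absent.*

**Proof.** In (a), necessity is Proposition 4. For sufficiency, translate the right blocks so that all links have constant 0, and identify linked coordinates. The solution set becomes the intersection of two box-integer polyhedra, one expressing the conditions on the left blocks and one those on the right blocks. An alternating cycle for these two maps to an alternating closed walk for $P,Q$ of the same sign. So Theorem 1 applies.

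By (a), the network condition in (b) says that $P$ is box-integer and all even closed walks of $G(P)$ are positive. Reversing a coordinate reverses the signs of the edges at that node, so it does not change the sign of a closed walk. The products described therefore satisfy the condition, by Proposition 3.

Conversely, assume the condition and consider a component of $G(P)$. Two odd closed walks in it can be joined into an even one by traversing a path in both directions. Hence all its odd closed walks have the same sign $\eta$; put $\eta=1$ if there are none. After every edge sign is multiplied by $\eta$, all closed walks are positive. As in Harary's balance theorem [11], reverse each coordinate that is then reached from a fixed root by a negative walk. In the original signing, all edges of the component now have sign $\eta$.

Let $S_-$ and $S_+$ be the unions of the components with $\eta=-1$ and $\eta=1$. No step meets both. So every $K_v$, and hence $P$, is a direct product over $S_-$ and $S_+$. Proposition 3 identifies the factors. ∎

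**Definition.** A *class* is a nonempty collection of integral polytopes, on arbitrary finite ground sets, that is closed under renaming the elements, translation by integral vectors, and the operation $P\mapsto P\times[0,1]$. It is *multiplicative* if it is also closed under direct products. An *intersection* of two classes $\mathcal C,\mathcal D$ is a set $P\cap Q$, where $P\in\mathcal C$ and $Q\in\mathcal D$ have the same ground set.

**Proposition 5.** *Consider a network with $N$ coordinates whose left blocks are faces of members of $\mathcal C$ and whose right blocks are faces of members of $\mathcal D$. Suppose that there is at most one block on each side, or that both classes are multiplicative. For every vertex $w$ of the network, some intersection of $\mathcal C,\mathcal D$ on at most $N+O(1)$ elements has a vertex in which all coordinates of $w$ occur, modulo 1.*

**Proof.** If a side has no block, add a vertex of a fixed member as a block. The products of the left and of the right blocks are faces of some $P\in\mathcal C$ and $Q\in\mathcal D$. Translate $Q$, and $w$ with it, so that the links have constant 0, and identify linked coordinates. For every unlinked coordinate $s$ of one polytope, give the other a new coordinate $s$ with range $[\lfloor w(s)\rfloor,\lfloor w(s)\rfloor+1]$.

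We obtain an intersection of $\mathcal C,\mathcal D$. The two faces and the equations $x(s)=k$ define a face of it. This face contains $w$ and lies in the solution set, so $w$ is one of its vertices. ∎

We can now give the classification.

**Theorem 3.** *All intersections of two classes are integral if and only if one of the following holds:*

(i) *both classes consist of g-polymatroids;*

(ii) *both consist of difference polytopes;*

(iii) *one consists of boxes and the other of box-integer polytopes.*

**Proof.** In each of the three cases Proposition 3 excludes negative alternating cycles, so Theorem 1 applies.

Conversely, let all intersections of $\mathcal C,\mathcal D$ be integral. By Propositions 4(a) and 5, all members are box-integer. If the graphs of one class have no edges, we have (iii). Otherwise apply Propositions 4(b) and 5 with $m=1$. They show that every edge of a graph from $\mathcal C$ has the same sign as every edge of a graph from $\mathcal D$. So all these edges have one sign, and Proposition 3 gives (i) or (ii). ∎

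For set systems no translations are needed. Identify sets with their incidence vectors. A set system is a *g-matroid* if its convex hull is a g-polymatroid, a *ring family* if it is closed under union and intersection, and an *interval* if it has the form $\{X:A\subseteq X\subseteq B\}$.

**Corollary 1.** *Let two collections of nonempty set systems be closed under isomorphism and under $\mathcal F\mapsto\mathcal F\times\{0,1\}$, and let neither consist only of intervals. Then*
$$\operatorname{conv}\mathcal F\cap\operatorname{conv}\mathcal G=\operatorname{conv}(\mathcal F\cap\mathcal G)$$
*holds for all $\mathcal F$ from the first and $\mathcal G$ from the second on a common ground set if and only if all the systems are g-matroids or all are ring families.*

**Proof.** For 0–1 polytopes, the links in Proposition 4(b) have constant 0, and each new coordinate in Proposition 5 can be given the range $[0,1]$. So the proof of Theorem 3 applies. The 0–1 difference polytopes are exactly the convex hulls of ring families, by Proposition 3(b) and the minimum and maximum argument in its proof. ∎

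A ring family closed under taking subsets is an interval. So for independence systems, Corollary 1 leaves only matroids.

We turn to functions $f:\mathbf Z^S\to\mathbf R\cup\{+\infty\}$ with nonempty finite effective domain. We use three facts about them from [14, Chapters 6–8].

- Such a function is $\mathrm M^\natural$-convex (respectively $\mathrm L^\natural$-convex) exactly when, after any linear function is added, its minimizers are the integer points of a g-polymatroid (respectively a difference polytope).
- A function of both kinds is separable convex.
- Two functions $f,g$ of the same kind satisfy the *sandwich theorem*: if $f\ge-g$, then $f\ge\ell\ge-g$ for some real affine function $\ell$.

**Corollary 2.** *Let two collections of such functions be closed under renaming variables, integral translation, adding affine functions, and adding a 0–1 variable on which the value does not depend. Let neither consist only of separable convex functions. The sandwich theorem holds for all $f$ from the first and $g$ from the second on a common ground set if and only if all the functions are $\mathrm M^\natural$-convex or all are $\mathrm L^\natural$-convex.*

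**Proof.** Only necessity remains. Let $X,Y$ be the sets of minimizers of $f,g$, and normalize both minima to 0. If $X\cap Y=\emptyset$, then $f\ge\epsilon-g$ for some $\epsilon>0$. An affine function between the two sides is at most 0 on $X$ and at least $\epsilon$ on $Y$. Hence $X$ meets $Y$ whenever $\operatorname{conv}X$ meets $\operatorname{conv}Y$.

The part of $X$ in a face of $\operatorname{conv}X$ is the set of minimizers of a small linear perturbation of $f$, and similarly for $Y$. Each vertex of $\operatorname{conv}X\cap\operatorname{conv}Y$ is the intersection of two faces, so it belongs to $X\cap Y$. After adding variables, we may also take $Y$ to be any single integer point. This shows that $X$ contains every integer point of its convex hull, and the same holds for $Y$.

The convex hulls of the sets of minimizers therefore form two classes to which Theorem 3 applies. In case (iii) all functions of one collection would be separable convex. Cases (i) and (ii) give the assertion. ∎

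## 5. FRACTIONAL INTERSECTIONS

One may hope for more classes by allowing a fixed denominator. For multiplicative classes that do not consist of boxes, only the denominator 2 gives anything new.

**Theorem 4.** *Let $\mathcal C,\mathcal D$ be multiplicative classes, neither consisting only of boxes.*

(a) *If both consist of bisubmodular polytopes, or both of octagonal polytopes, then all vertices of their intersections are half-integral.*

(b) *Otherwise there is $\gamma>1$ such that, for all large $n$, some intersection on $n$ elements has a vertex with a coordinate of denominator at least $\gamma^n$.*

**Proof.** (a) A nonsingular $\{0,\pm1\}$-matrix $A$ with at most two nonzero entries in each row has a half-integral inverse. To see this, consider $Ax=b$ with integral $b$, and join two variables if they occur in one equation. In a component of this graph, a spanning tree expresses each variable as an integer plus $\pm x(r)$, where $r$ is the root. By nonsingularity, a remaining equation determines $x(r)$ or $2x(r)$ as an integer. This settles the octagonal case.

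In the bisubmodular case, let $w$ be a vertex of $P\cap Q$. Let $F,F'$ be the smallest faces of $P,Q$ containing it, and let $u,u'$ be vertices of $F,F'$. Choose bases of the two direction spaces from the vectors $\chi_i$, $\chi_i\pm\chi_j$. Their union is linearly independent, since $w$ is a vertex. Expand $u'-u=(w-u)-(w-u')$ in this union. The coefficients are half-integral, by the previous paragraph applied to the transpose of a nonsingular square submatrix. Hence $w$ is half-integral.

(b) We build networks as in Proposition 5, always keeping one chosen solution. A coordinate is *rigid* if it has the same value in all solutions. Congruences are modulo 1.

It suffices to find a fixed $\rho<1$ and, for every $m$, a network with $O(m)$ coordinates that has a rigid coordinate congruent to some $t\neq0$ with $|t|=O(\rho^m)$. The denominator of $t$ is at least $1/|t|$. Proposition 5 then gives an intersection on $O(m)$ elements, and factors $[0,1]$ supply the intermediate values of $n$.

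A *wire* is a segment with integral ends $u,u+d$, together with distinct coordinates $i$ (the input) and $j$ (the output) such that $|d(i)|\ge|d(j)|>0$. Its *gain* is $d(j)/d(i)$. For $|t|\le1$, move from a suitable end by $(t/d(i))d$. This gives a point of the wire with input congruent to $t$ and output congruent to $t$ times the gain. If the input is rigid, so is the output. Neither class consists only of boxes, so each has a wire among the edges of its members.

*Step 1: a wire of small gain.* Suppose an edge of a member is a wire whose gain has absolute value $\rho<1$. Fix its input at the integer corresponding to $t=1$. Its output is then rigid and congruent to $\pm\rho$. Link this output to the input of a wire of the other class, then to a new copy of the first wire, and so on. This gives the required networks.

We may therefore assume that all edges of all members are parallel to $\{0,\pm1\}$-vectors. Not all members are bisubmodular, so some edge $E$, say from $\mathcal C$, has at least three varying coordinates.

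*Step 2: copying.* Call $s'$ a *copy* of a coordinate $s$ if $x(s')-x(s)$ is the same integer in all solutions. Define a *negated copy* by using $x(s')+x(s)$ instead.

Two of the varying coordinates of $E$ move in the same direction, so there is a left wire of gain 1. There is also a right wire of gain $\pm1$. Pass an unused coordinate through these two wires alternately, using the right wire twice if necessary. In this way we obtain an unused copy of it on either side.

We can also obtain two unused copies. If three coordinates of $E$ move in the same direction, link a right copy to one of them and take the other two. Otherwise $E$ is also a wire of gain $-1$. Use it to produce a negated copy, and move that copy to the right. In a new block $E$, link it to a coordinate that moves opposite to two others. Those two are copies.

The chosen solution extends at every stage. We may now impose any equation $x(s)=k$ or $x(s)-x(s')=k$, with $k$ an integer, that the chosen solution satisfies, regardless of sides and of earlier uses of $s,s'$. For this we duplicate the current unused copy of each coordinate involved, spend one copy on the equation and keep the other. Each equation costs $O(1)$ new coordinates. In particular, any face of an A-section of a member may serve as a block.

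*Step 3: negation.* Some member $P$ is not octagonal, and so is not a difference polytope. By Proposition 2(a), some A-section of $P$ has an edge parallel to no 0–1 vector. Choose such a section with the fewest hyperplanes.

This section is integral. Indeed, if the edges of an integral polytope are parallel to 0–1 vectors, then a hyperplane $x(i)=k$ or $x(i)-x(j)=k$ crosses them only at integer points. By minimality, this applies as each of the hyperplanes is added.

The edge is therefore a wire of gain different from 1. If the gain has absolute value less than 1, we finish as in Step 1. Otherwise the gain is $-1$, and we may now impose equations $x(s)+x(s')=k$ as well. Thus any face of a B-section of $P$ may serve as a block.

*Step 4: contraction.* By Proposition 2(b), some B-section has an edge with ends $v,v+d$, where $v$ is integral and $|d(i)|>|d(j)|>0$ for some $i,j$. Put $\rho=|d(j)/d(i)|$ and $t_m=\rho^m|d(i)|$. The single point $v+d$, used as a block, supplies a rigid coordinate congruent to $\pm t_0$.

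Suppose we have a rigid coordinate congruent to $\pm t_m$. Add the edge as a new block, with chosen point $v+\rho^md$. Its $i$-th coordinate is congruent to $\pm t_m$, so a permitted equation ties it to the rigid coordinate. The whole block becomes rigid, and its $j$-th coordinate is congruent to $\pm t_{m+1}$. Each round adds $O(1)$ coordinates, as required. ∎

**Remark.** Boxes must be excluded in Theorem 4. Take the multiplicative class generated by the segment from $(0,0)$ to $(1,q)$. Its intersections with boxes have largest denominator exactly $q$.

Two questions remain. Theorems 2–4 concern bounded polyhedra, and it would be useful to have their counterparts for unbounded ones. Also, the proof of Theorem 1 joins steps along alternating paths, as matroid intersection algorithms do [12]. Does it lead to a combinatorial algorithm that uses only optimization oracles for $P$ and $Q$?

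## REFERENCES

[1] F. Ardila – F. Castillo – C. Eur – A. Postnikov, Coxeter submodular functions and deformations of Coxeter permutahedra, *Advances in Math.*, 365 (2020), 107039.

[2] V. Chvátal, On certain polytopes associated with graphs, *J. Combinatorial Theory (B)*, 18 (1975), 138–154.

[3] F. G. Commoner, A sufficient condition for a matrix to be totally unimodular, *Networks*, 3 (1973), 351–365.

[4] V. I. Danilov – G. A. Koshevoy, Discrete convexity and unimodularity I, *Advances in Math.*, 189 (2004), 301–324.

[5] J. Edmonds, Submodular functions, matroids, and certain polyhedra, in: *Combinatorial Structures and their Applications*, Gordon and Breach, New York, 1970, 69–87.

[6] T. Feder, Fanout limitations on constraint systems, *Theoretical Computer Science*, 255 (2001), 281–293.

[7] A. Frank, Generalized polymatroids, in: *Finite and Infinite Sets* (Eger, 1981), Colloq. Math. Soc. János Bolyai 37, North-Holland, 1984, 285–294.

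[8] A. Frank – T. Király – J. Pap – D. Pritchard, Characterizing and recognizing generalized polymatroids, *Math. Programming*, 146 (2014), 245–273.

[9] S. Fujishige, *Submodular Functions and Optimization*, 2nd edition, Elsevier, 2005.

[10] D. Gale – T. Politof, Substitutes and complements in network flow problems, *Discrete Applied Math.*, 3 (1981), 175–186.

[11] F. Harary, On the notion of balance of a signed graph, *Michigan Math. J.*, 2 (1953–54), 143–146.

[12] E. L. Lawler, Matroid intersection algorithms, *Math. Programming*, 9 (1975), 31–56.

[13] Y. Iwamasa, Towards discrete convex analysis over classical root systems, arXiv:2608.16090, 2026.

[14] K. Murota, *Discrete Convex Analysis*, SIAM, Philadelphia, 2003.

[15] K. Murota – A. Tamura, Discrete Fenchel duality for a pair of integrally convex and separable convex functions, *Japan J. Industrial and Applied Math.*, 39 (2022), 599–630.
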